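# Classical simulation of quantum linear algebra for semiseparable and hierarchical matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several classes of dense rank-structured matrices admit quantum block encodings of polylogarithmic cost. We ask how much faster the resulting quantum algorithms can be than classical algorithms that read the same data.

Let $A$ be an $N\times N$ Hermitian contraction and $p$ a bounded polynomial of degree $d$. Suppose that the generators of $A$ and a vector $b$ are given by oracles for their entries and partial sums of squares. For HODLR and HSS matrices of rank $r$, we provide classical sampling and query access to an $\varepsilon$-approximation of $p(A)b$ at cost $(rd\log N/\varepsilon)^{O(\log d)}$. An analogous bound holds, from entry queries to $A$ alone, for suitably normalized matrices on a grid of fixed dimension $D$ whose entries decay like the $D$-th power of the distance. For diagonal plus semiseparable matrices of fixed rank, including one-pair matrices, the cost is polynomial in $d$, $\log N$ and $1/\varepsilon$.

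The exponent $\log d$ is optimal in the first two results. Both classes contain positive definite systems of condition number at most $\kappa$ that require $\kappa^{\Omega(\log\kappa)}$ classical queries but only $\kappa^{O(1)}$ quantum queries.

## 1 Introduction

Given a block encoding of a matrix $A$, quantum singular value transformation (QSVT) applies a polynomial of degree $d$ in $A$ with $d$ calls to the encoding [11]. Linear solvers and Hamiltonian simulation are special cases. The prospect of an exponential speedup has therefore motivated block encodings for the dense structured matrices of numerical linear algebra.

Nguyen, Kiani and Lloyd [21] encode kernel matrices through a hierarchical splitting, and solve the associated systems in time $O(\kappa\,\mathrm{polylog}(N/\varepsilon))$. Tang and Lai [25] treat hierarchically block separable matrices. Antonioli, Boito, Del Corso and Porcelli [1] encode one-pair semiseparable matrices. They propose, as next steps, a smaller subnormalization and an extension to hierarchically semiseparable (HSS) matrices.

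Whether such encodings can give an exponential advantage depends on what a classical algorithm can do with the same oracles. For general sparse matrices the advantage exists [13, 15], and the classical simulation in [10] is exponential in $d$. Polynomial simulations are known when the normalized matrix has small Frobenius norm [2, 5, 24], and when it is geometrically local with finite range [23]. Hierarchical matrices have neither property. They are dense, and their Frobenius norm can be of order $\sqrt N\,\|A\|$.

In this work we prove the following bounds on the classical cost of accessing $p(A)b$ to accuracy $\varepsilon$. Here $A$ is Hermitian, $\|A\|\le1$ and $|p|\le1$ on $[-1,1]$. In the table, $b$ is given by its entries and partial sums of squares (over boxes, in the second row).

| Structure | Oracle for $A$ | Classical cost |
|---|---|---|
| HODLR or HSS, rank $r$ (Theorem 10) | factors with partial sums of squares, or orthonormal HSS generators | $(rd\log N/\varepsilon)^{O(\log d)}$ |
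| Decay $\gamma\,\mathrm{dist}^{-D}$ on a $D$-dimensional grid, divided by $\alpha=\Theta_D(\gamma\log N)$ (Theorem 12) | entries | $(d\log N/\varepsilon)^{O_D(\log d)}$ |
| Diagonal plus semiseparable, rank $r$ (Theorem 14) | generators with partial Gram matrices | $(rd\log N/\varepsilon)^{O(r^2)}$ |

When $r$, $d$ and $1/\varepsilon$ are polylogarithmic in $N$, the first two bounds are $\exp(O((\log\log N)^2))$. In this regime QSVT gives no exponential speedup for these classes. This includes the power-law kernel systems of [21] on regular grids. For one-pair matrices the classical cost is polynomial even if the subnormalization is reduced to $\|A\|$. Theorem 16 shows that the first two bounds are tight up to the constant in the exponent, so a superpolynomial speedup does survive there.

Sections 2 and 3 introduce the matrix classes and the cost models. Section 4 develops the building blocks, Section 5 proves the three upper bounds, and Section 6 proves the lower bound.

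Several ingredients are known.

- Lemma 6 is from [24], and Lemma 11 is a variant of the sampling approximation of [8].
- Lemma 7 uses the passage from approximate counting to sampling of [16].
- The telescoping in Lemma 9 is that of low-rank updates of matrix functions [3, 6]. Squaring alternated with compression is familiar from [22].
- Random dyadic grids come from [20]. Lemma 13 is inspired by the treatment of Hardy's inequality in [19].
- The lower bound uses [9, 12] and follows the recursive pattern of [4, 26]. The latter paper proves an $h^{\Omega(\log\log h)}$ separation for Boolean formulas of depth $h$ under a promise.

The new contributions are the sublinear-time squaring of a hierarchical representation, the decomposition in Lemma 13, and the four theorems.

## 2 Semiseparable and hierarchical matrices

Let $N=2^n$ with $n\ge1$. A *cluster* of level $\ell\in\{0,\dots,n\}$ is one of the dyadic subintervals of $\{0,\dots,N-1\}$ of length $2^{n-\ell}$. We write $P_\sigma$ for the coordinate projection onto a cluster $\sigma$, and $\sigma',\sigma''$ for its two halves. Unmarked norms are 2-norms.

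**Definition 1.** An *envelope* of $x\in\mathbb C^N$ is a vector $\mu$ with $\mu_i\ge|x_i|^2$ for all $i$. We say that $x$ is *accessible with mass* $\beta\ge1$ if, for some envelope with $\sum_i\mu_i\le\beta$, oracles return every entry $x_i$ and every cluster sum $\mu(\tau)=\sum_{i\in\tau}\mu_i$.

The choice $\mu_i=|x_i|^2$ is the data structure of [17]. A constant envelope requires only the entries and an upper bound on them. By descending the cluster tree, one samples from $\mu$ conditioned on any cluster with $O(n)$ queries. Restriction to a cluster preserves accessibility. A sum of $s$ vectors has as an envelope $s$ times the sum of their envelopes.

**Definition 2.** A *hierarchical representation* of rank $r$ and mass $\beta$ is an expression
$$X=\sum_{\sigma}\sum_{a=1}^r y_{\sigma a}w_{\sigma a}^*,$$
where $\sigma$ runs over all clusters, and the vectors $y_{\sigma a},w_{\sigma a}$ are supported in $\sigma$ and accessible with mass $\beta$. The oracles take $(\sigma,a)$ as an additional input. We denote by $X_\ell$ the sum of the terms of level $\ell$. The *tails* are $X_{\ge\ell}=\sum_{m\ge\ell}X_m$, with $X_{\ge n+1}=0$.

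Each of the following Hermitian contractions has a representation of rank $2r$ and mass $1$. Diagonal entries are attached to the singleton clusters.

*HODLR matrices.* Every block $A[\sigma',\sigma'']$ has rank at most $r$, and the factors of its singular value decomposition are stored as in [17]. This class contains the *quasiseparable* matrices of order $r$, in which every submatrix strictly above the diagonal has rank at most $r$.

*HSS matrices in orthonormal form.* Here $A[\sigma',\sigma'']=Q_{\sigma'}B_\sigma Q_{\sigma''}^*$ and $Q_\sigma=\mathrm{diag}(Q_{\sigma'},Q_{\sigma''})R_\sigma$, where each $Q_\sigma$ has at most $r$ orthonormal columns. The restriction of $Q_\sigma c$ to a subcluster $\tau$ equals $Q_\tau c_\tau$, where $c_\tau$ is obtained by at most $n$ small products. Its squared norm is $\|c_\tau\|^2$. Thus plain queries to the diagonal and to the generators $R_\sigma,B_\sigma$ suffice.

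*Diagonal plus semiseparable matrices of rank $r$.* Here $A_{ij}=u_i^*v_j$ for $i<j$, with $u_i,v_j\in\mathbb C^r$, and the diagonal is arbitrary. The *generator oracle* returns $u_i$, $v_i$, $A_{ii}$ and the Gram matrices
$$U(\tau)=\sum_{i\in\tau}u_iu_i^*,\qquad V(\tau)=\sum_{i\in\tau}v_iv_i^*$$
of the clusters. A vector $(u_i^*\xi)_i$ then has the exact cluster sums $\xi^*U(\tau)\xi$, and likewise for $v$. Real one-pair matrices are the case $r=1$, $A_{ii}=u_iv_i$.

**Lemma 3.** *A representation of $A$ of rank $r$ and mass $\beta$ yields one of rank $2r(n+1)$ and mass $\beta$ whose tails are $A_{\ge\ell}=\sum_{\sigma\text{ of level }\ell}P_\sigma AP_\sigma$. Each new query costs $O(1)$ old ones.*

*Proof.* Attach $P_{\tau'}AP_{\tau''}+P_{\tau''}AP_{\tau'}$ to each non-singleton cluster $\tau$, and $P_\tau AP_\tau$ to each singleton. Only the original terms attached to the at most $n+1$ clusters containing $\tau$ contribute. Restricting their vectors gives the required terms. ∎

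If $A$ is a Hermitian contraction, so are all these tails.

## 3 Block encodings and cost models

A block encoding of $A$ with subnormalization $\alpha$ is a unitary whose top left block is $A/\alpha$. The oracles of Definition 2 are the ones used by the standard constructions [11, 21].

**Proposition 4.** *A matrix with a representation of rank $r$ and mass $\beta$ has a block encoding with $\alpha=r(n+1)\beta$ that makes $O(n)$ oracle calls.*

*Proof.* Fix $\ell$ and $a$. The first $\ell$ index bits select a cluster $\sigma$. Let $\mu$ be the envelope of $y=y_{\sigma a}$. On the other bits, prepare the amplitudes $\sqrt{\mu_i/\mu(\sigma)}$ as in [14]. Then rotate a flag qubit so that its zero amplitude is $y_i\sqrt{\mu(\sigma)/(\beta\mu_i)}$. The component with zero flag is $y/\sqrt\beta$. Define the same circuit for $w_{\sigma a}$, with a separate flag.

Apply the inverse of the circuit for $w$, test with a third flag that the last $n-\ell$ bits are zero, and apply the circuit for $y$. This encodes $\beta^{-1}\sum_\sigma y_{\sigma a}w_{\sigma a}^*$. Finally take the uniform linear combination over $(\ell,a)$. ∎

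**Cost models.** Classical cost counts oracle calls, random choices and exact arithmetic operations, including comparisons and square roots. The lower bound counts oracle calls only.

Throughout, $p=\sum_{j=0}^dc_jT_j$ is given in the Chebyshev basis, with $d\ge2$ and $|p|\le1$ on $[-1,1]$. Hence $|c_j|\le2$. The vector $b$ satisfies $\|b\|\le1$ and is accessible with mass $\beta$, and $0<\varepsilon\le1$.

**Definition 5.** A randomized algorithm *simulates $p(A)b$ at cost $T$* if it answers each query to a single random vector $x$ and to its envelope at cost $T$, and with probability at least $0.9$ this vector is accessible with mass $15$ and satisfies $\|x-p(A)b\|\le\varepsilon$.

A simulation reproduces the usual outputs of QSVT. Overlaps with accessible vectors are estimated by Lemma 6. To sample, draw $i$ from the envelope $\mu$ and accept it with probability $|x_i|^2/\mu_i$. This takes at most $15/\|x\|^2$ trials on average. The result is within total variation distance $2\varepsilon/\|p(A)b\|$ of a computational basis measurement of the normalized state $p(A)b$.

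If $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$, a bounded polynomial of degree $O(\kappa\log(\kappa/\varepsilon))$ approximates $A^{-1}/(2\kappa)$ to within $\varepsilon/\kappa$. Degree $O(|t|+\log(1/\varepsilon))$ suffices for $e^{-itA}/2$ [11].

**Random choices.** Our constructions proceed in stages. Each stage defines new oracles from earlier ones by Monte Carlo estimates, and every estimate has its own independent seed. In the analysis all seeds are drawn in advance, so each stage defines actual vectors and matrices. In the execution, an estimate is computed when first needed and then stored.

The total number of estimates is polynomial in $N$ and the other parameters. The cost of each is logarithmic in its inverse failure probability. By a union bound, applied stage by stage, all estimates succeed with probability at least $0.99$. The price is one factor per estimate that is polynomial in $n$ and the other parameters, and we include it in the notation $\mathrm{poly}$. The lemmas below describe what happens on this event. Otherwise the algorithm is stopped at its time bound.

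## 4 Arithmetic with accessible vectors

### 4.1 Inner products

**Lemma 6.** *Let $w$ be supported in a cluster $\tau$ and accessible with mass $\beta$, and suppose that the entries of $x$ can be queried. Then $w^*x$ can be estimated to within $\eta\|P_\tau x\|$ at cost $\mathrm{poly}(n,\beta,1/\eta)$.*

*Proof.* Sample $i$ from the envelope $\mu$ of $w$, conditioned on $\tau$. The variable $\overline{w_i}\,x_i\,\mu(\tau)/\mu_i$ has mean $w^*x$ and second moment at most $\beta\|P_\tau x\|^2$. Apply the median of means to its real and imaginary parts. ∎

### 4.2 Reducing the mass

Multiplication inflates envelopes, and repeated squaring would make their mass exponential in $d$. The next lemma prevents this. It plays the role that amplitude amplification plays for subnormalizations.

**Lemma 7.** *If $x$ is accessible with mass $M$, then it can be made accessible with mass $3\|x\|^2+3$, at cost $\mathrm{poly}(n,M)$ per query.*

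*Proof.* Let $\mu$ be the given envelope and put $\rho_i=|x_i|^2+\mu_i/M$. Then $\sum_i\rho_i\le\|x\|^2+1$, and $\rho_i/\mu_i\in[1/M,2]$ wherever $\mu_i>0$.

The ratio $\rho(\tau)/\mu(\tau)$ is the mean of $\rho_i/\mu_i$ under $\mu$ conditioned on $\tau$. By Hoeffding's inequality, $\mathrm{poly}(n,M)$ samples give an estimate $\hat\rho(\tau)$ within a factor $e^{\pm1/(6n)}$ of $\rho(\tau)$. If $\mu(\tau)=0$, set $\hat\rho(\tau)=0$.

Define $\nu$ from the root downwards by
$$\nu(\mathrm{root})=2\hat\rho(\mathrm{root}),\qquad \nu(\tau')=\nu(\tau)\,\frac{\hat\rho(\tau')}{\hat\rho(\tau')+\hat\rho(\tau'')},$$
and symmetrically for $\tau''$, with $0/0=0$. This function is exactly additive, and each value needs at most $2n+1$ estimates. Multiplying along the path to $i$ gives
$$\nu_i\ge2e^{-(2n+1)/(6n)}\rho_i\ge2e^{-1/2}\rho_i\ge|x_i|^2.$$
The total mass is at most $2e^{1/6}(\|x\|^2+1)\le3\|x\|^2+3$. ∎

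### 4.3 Matrix-vector products

**Lemma 8.** *Let $X$ have a representation of rank $r$ and mass $\beta$, let $x$ be accessible with mass $\beta$, and let $0<\delta\le1$. At cost $\mathrm{poly}(r,\beta,n,1/\delta)$ per query, we can make accessible a vector $x'$ with $\|x'-Xx\|\le\delta$ and mass $3(\|Xx\|+1)^2+3$. This is at most $30\beta$ if $\|X\|\le2$.*

*If $x$ is supported in a cluster $\sigma$, and $X$ has no terms attached to clusters strictly containing $\sigma$, then $x'$ is supported in $\sigma$.*

*Proof.* Put $\eta=\delta/(r(n+1)\beta)$. Let $z_{\tau a}$ estimate $w_{\tau a}^*x$ to within $\eta\|P_\tau x\|$, and set
$$x'=\sum_{\tau,a}z_{\tau a}y_{\tau a}.$$
One entry of $x'$ involves only $r(n+1)$ coefficients. For a fixed level and a fixed $a$, the vectors $y_{\tau a}$ have disjoint supports, so their contribution to the error is at most $\eta\sqrt\beta\,\|x\|\le\eta\beta$. Summing gives $\|x'-Xx\|\le\delta$. The support claim holds because $z_{\tau a}=0$ whenever $P_\tau x=0$.

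It remains to find an envelope. Let $\mu$ be the envelope of $x$. Normalize the envelope of $y_{\tau a}$ to a probability distribution $\pi_{\tau a}$ on $\tau$, taking the uniform distribution if the envelope vanishes. Then $|y_{\tau a}(i)|^2\le\beta\pi_{\tau a}(i)$ and $|z_{\tau a}|^2\le4\beta\mu(\tau)$. By Cauchy–Schwarz,
$$\mu'_i=4\beta^2r(n+1)\sum_{\tau\ni i}\sum_a\mu(\tau)\pi_{\tau a}(i)$$
is an envelope of $x'$, of mass at most $4\beta^3r^2(n+1)^2$.

Its cluster sums are computable. For a cluster $\omega$, a level $m$ and an index $a$, the sum $\sum_{\tau\text{ of level }m}\mu(\tau)\pi_{\tau a}(\omega)$ equals $\mu(\omega)$ if $m$ is at least the level of $\omega$. Otherwise it has a single nonzero term. Lemma 7 now gives the stated mass. If $\|X\|\le2$, that mass is at most $3(2\sqrt\beta+1)^2+3\le30\beta$. ∎

### 4.4 Squaring a hierarchical matrix

**Lemma 9.** *Let $X$ have a representation of rank $r$ and mass $\beta$ whose tails have norm at most $2$, and let $0<\delta\le1$. At cost $\mathrm{poly}(r,\beta,n,1/\delta)$ per query, we can provide a representation $X'$ of rank $2r+1$ and mass $120\beta$ such that*
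$$\|X'_{\ge\ell}-(2X_{\ge\ell}^2-I)\|\le\delta,\qquad0\le\ell\le n.$$

*Proof.* We have
$$X_{\ge\ell}^2-X_{\ge\ell+1}^2=X_\ell X_{\ge\ell}+X_{\ge\ell+1}X_\ell .\tag{1}$$
Thus a term $yw^*$ attached to a cluster $\sigma$ of level $\ell$ contributes
$$y\,(X_{\ge\ell}^*w)^*+(X_{\ge\ell+1}y)\,w^*$$
to (1). Use Lemma 8 to obtain $w'\approx X_{\ge\ell}^*w$ and $y'\approx X_{\ge\ell+1}y$, with error $\delta'=\delta/(4r(n+1)\beta)$. Both vectors are supported in $\sigma$ and have mass $30\beta$.

Attach $y(2w')^*$ and $(2y')w^*$ to $\sigma$. Attach in addition $-e_ie_i^*$ to each singleton $\{i\}$. If the products were exact, summing (1) over the levels $\ell,\dots,n$ would give the tail $2X_{\ge\ell}^2-I$. The actual error is at most $4r\sqrt\beta\,\delta'$ on each cluster, hence on each level, and so at most $\delta$ on each tail. ∎

## 5 Classical simulation of matrix polynomials

### 5.1 Hierarchical matrices

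**Theorem 10.** *Let $A$ be Hermitian with $\|A\|\le1$, given by a hierarchical representation of rank $r$ and mass $\beta$. Then $p(A)b$ can be simulated at cost $(r\beta nd/\varepsilon)^{O(\log d)}$.*

*Proof.* Put $K=\lceil\log_2d\rceil$ and $\delta=\varepsilon/(2(d+1)9^K)$. Let $X^{(0)}$ be the representation of Lemma 3, with tails $A_{\ge\ell}$. For $k<K$, obtain $X^{(k+1)}$ from $X^{(k)}$ by Lemma 9.

*The matrices.* Let
$$\epsilon_k=\max_{0\le\ell\le n}\|X^{(k)}_{\ge\ell}-T_{2^k}(A_{\ge\ell})\|,$$
so that $\epsilon_0=0$. Each $T_{2^k}(A_{\ge\ell})$ is a contraction, and $T_{2j}=2T_j^2-1$. As long as $\epsilon_k\le1$, the tails of $X^{(k)}$ have norm at most $2$. Lemma 9 then applies and gives
$$\epsilon_{k+1}\le2\epsilon_k(2+\epsilon_k)+\delta\le6\epsilon_k+\delta.$$
By induction $\epsilon_k\le(6^k-1)\delta/5\le1$. The rank of $X^{(k)}$ is at most $3^k\cdot2r(n+1)$, and its mass is at most $120^k\beta$.

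*The vectors.* Put $b_0=b$, and let $b_1$ approximate $X^{(0)}b$ by Lemma 8 with error $\delta$. For $0\le k<K$ and $1\le j\le2^k$, let $x_{k,j}$ approximate $X^{(k)}b_j$ in the same way, and define
$$b_{2^k+j}=2x_{k,j}-b_{2^k-j}.$$
This follows the identity $T_{2^k+j}=2T_{2^k}T_j-T_{2^k-j}$. The errors $f_k=\max_{j\le2^k}\|b_j-T_j(A)b\|$ satisfy $f_0\le\delta$ and
$$f_{k+1}\le2(\delta+2f_k+\epsilon_k)+f_k\le5f_k+4\cdot6^k\delta.$$
Hence $f_k\le9^k\delta$.

If $X^{(k)}$ and all $b_j$ with $j\le2^k$ have mass $\beta_k$, the new vectors have mass $2(120+1)\beta_k$. We may therefore take $\beta_k=242^{k+1}\beta$.

The vector $x=\sum_{j\le d}c_jb_j$ satisfies $\|x-p(A)b\|\le2(d+1)9^K\delta=\varepsilon$. In particular $\|x\|\le2$, and Lemma 7 reduces its mass to $15$.

*The cost.* All ranks, masses and inverse tolerances are polynomial in $\Lambda=r\beta nd/\varepsilon$, with absolute exponents. The matrix $X^{(k)}$ is defined at stage $k$, the vectors $b_j$ with $j\le2^k$ by stage $k+1$, and $x$ at stage $K+2$. A query at any stage costs $\Lambda^{O(1)}$ operations and queries to earlier stages. The total is $\Lambda^{O(K)}$. ∎

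A non-Hermitian contraction is handled through its dilation $A\otimes e_0e_1^*+A^*\otimes e_1e_0^*$, with the extra index bit placed last. This has a representation of rank $2r$ and the same mass. Theorem 10 therefore also covers singular value transformations by even or odd polynomials.

### 5.2 Kernel matrices

In dimension $D\ge2$, the interaction between two adjacent boxes generally has large rank. We therefore reduce kernel matrices to Definition 2 by random approximations. Neither smoothness nor low rank is assumed.

**Lemma 11.** *Let $B$ be an $m\times m$ matrix whose entries can be queried and have modulus at most $\Gamma/m$, where $\Gamma\ge1$. Let $0<\eta\le1$. With probability $1-\theta$, sampling produces $\tilde B=\sum_{a=1}^sy_aw_a^*$ with $\|\tilde B-B\|\le\eta$. The factors have constant envelopes of mass $8\Gamma^2/\eta^2$. Both $s$ and the cost of a query are polynomial in $\Gamma$, $1/\eta$, $\log m$ and $\log(1/\theta)$.*

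*Proof.* By McDiarmid's inequality [18], the mean of $s$ independent identically distributed matrices of Frobenius norm at most $\Gamma^2$ is, with probability $1-\theta$, within $\Gamma^2(1+\sqrt{2\ln(1/\theta)})/\sqrt s$ of its expectation. We use this three times. Put $\lambda=\eta^2/8$.

Let $C$ consist of $s$ uniformly sampled columns of $B$, multiplied by $\sqrt{m/s}$. For polynomial $s$ we have $\|CC^*-BB^*\|\le\lambda$. Put $\Pi=C(C^*C+\lambda I)^{-1}C^*$. Since $I-\Pi=\lambda(CC^*+\lambda I)^{-1}$,
$$\|B-\Pi B\|^2\le\lambda+\max_{t\ge0}\frac{\lambda^2t}{(t+\lambda)^2}\le2\lambda=\frac{\eta^2}4.$$

Next let $S$ select $s'$ uniformly sampled rows and multiply them by $\sqrt{m/s'}$. Put $W=SC$. The rows of $B$ and $C$ have norm at most $\Gamma/\sqrt m$. So for polynomial $s'$, both $\|W^*W-C^*C\|$ and $\|W^*SB-C^*B\|$ are at most $\zeta=\eta\lambda^2/(4\Gamma^3)$. Define
$$\tilde B=C\,(W^*W+\lambda I)^{-1}W^*SB.$$
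Since $\|B\|,\|C\|\le\Gamma$, the resolvent identity gives
$$\|\tilde B-\Pi B\|\le\Gamma(\zeta/\lambda+\zeta\Gamma^2/\lambda^2)\le\eta/2.$$
Take for $y_a$ the columns of $C$, and for $w_a^*$ the rows of the remaining factor. The columns of $SB$ have norm at most $\Gamma/\sqrt m$, and $\|(W^*W+\lambda I)^{-1}W^*\|\le\lambda^{-1/2}$. Thus all entries of the factors have modulus at most $\Gamma/\sqrt{\lambda m}$. ∎

**Theorem 12.** *Fix $D\ge1$. Let $A$ be a Hermitian matrix indexed by $\{0,\dots,2^L-1\}^D$, with $L\ge1$, whose entries can be queried and satisfy*
$$|A_{ii'}|\le\gamma\,(1+\|i-i'\|_\infty)^{-D}.\tag{2}$$
*Put $\alpha=4^D\gamma(L+1)$. Suppose that the envelope of $b$ can be summed over any axis-parallel box. Then $p(A/\alpha)b$, padded with zeros to a larger grid, can be simulated at cost $(\beta Ld/\varepsilon)^{O_D(\log d)}$.*

*Proof.* Replace $A$ by $A/\alpha$. Say that the entry $(i,i')$ has *scale* $j$ if $2^j\le1+\|i-i'\|_\infty<2^{j+1}$, so that $0\le j\le L$. A row has at most $2^{(j+2)D}$ entries of scale $j$. Each has modulus at most $2^{-jD}/(4^D(L+1))$. Therefore all absolute row and column sums are at most $1$.

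*A random grid.* Let $k$ be an integer to be chosen. Translate the index set by a uniformly random $\omega\in\{0,\dots,2^{L+k}-1\}^D$, inside the grid of side $2^{L+k+1}$. Order this grid by interleaving the bits of the coordinates. Then every dyadic cube is a cluster and every cluster is a box, so $b$ is accessible.

Form $A_\omega$ by keeping an entry of scale $j$ only if its two translated indices lie in the same dyadic cube of side $2^{j+k}$. This matrix is a Hermitian contraction. Each entry is deleted with probability at most $q=2D\,2^{-k}$. For a fixed vector $v$, Cauchy–Schwarz gives
$$|((A-A_\omega)v)_i|^2\le\sum_{i':\,(i,i')\text{ deleted}}|A_{ii'}|\,|v_{i'}|^2.$$
Summing over $i$, we obtain
$$\mathbb E\|(A-A_\omega)v\|^2\le q\|v\|^2.\tag{3}$$

*Compression.* The retained entries of scale $j$ form a block diagonal matrix. Its blocks are Hermitian, of size $m=2^{(j+k)D}$, with entries bounded by $\Gamma/m$ for $\Gamma=2^{kD}$. Apply Lemma 11 to each block and take the Hermitian part of the result. Sum over all blocks and scales, and divide by $1+(L+1)\eta$. We obtain a Hermitian contraction $A'$ with
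$$\|A'-A_\omega\|\le2(L+1)\eta.$$
It has a hierarchical representation whose rank, mass and query cost are polynomial in $\Gamma$, $1/\eta$ and $L$.

*The error.* Let $U_j$ denote the Chebyshev polynomials of the second kind. Subtracting the three-term recurrences for $A'$ and $A$ gives
$$T_j(A')-T_j(A)=\sum_{t<j}a_t\,U_{j-1-t}(A')\,(A'-A)\,T_t(A),$$
where $a_0=1$ and $a_t=2$ for $t\ge1$. Since $\|U_j(A')\|\le j+1$,
$$\|p(A')b-p(A)b\|\le4d^2\sum_{t<d}\|(A'-A)T_t(A)b\|.$$
The vectors $T_t(A)b$ do not depend on $\omega$. By (3) and Markov's inequality, with probability at least $0.98$ the right side is at most $4d^3\big(2(L+1)\eta+50\sqrt q\big)$. This is at most $\varepsilon/2$ for suitable $2^k=O(Dd^6/\varepsilon^2)$ and $1/\eta=O(Ld^3/\varepsilon)$. Apply Theorem 10 to $A'$ with accuracy $\varepsilon/2$. ∎

The hypothesis on $b$ holds for coordinate vectors, and for any vector given with a constant envelope of mass $\beta$.

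Theorem 12 also covers slower decay. For $0<s<D$, a kernel bounded by $(1+\|i-i'\|_\infty)^{-s}$ satisfies (2) with $\gamma=N^{1-s/D}$, where $N=2^{LD}$. Thus $\alpha$ is within a logarithmic factor of the subnormalization used for power-law kernels in [21].

### 5.3 One-pair and semiseparable matrices

For semiseparable matrices of rank $r$, the $\log d$ stages of Theorem 10 can be replaced by $r$ stages. The reason is that, on suitable cells, one direction of the generators is negligible, while the coupling between the cells is almost banded.

**Lemma 13.** *Let $A$ be a Hermitian diagonal plus semiseparable matrix of rank $r\ge1$ with $\|A\|\le1$, and let $0<\delta\le1/(4r)$. There are partitions $\mathcal P_0,\dots,\mathcal P_r$ of the indices into clusters, called cells, each partition refining the next. There are also Hermitian matrices*
$$H_0=\mathrm{diag}(A),\qquad H_s=H_{s-1}+Y_sC_sY_s^*\quad(1\le s\le r)$$
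*with the following properties.*

1. *$H_s$ is block diagonal with respect to $\mathcal P_s$. Moreover $\|H_s\|\le1+9r\delta$ and $\|H_r-A\|\le5r\delta$.*
2. *$Y_s=\bigoplus_{g\in\mathcal P_{s-1}}Y_g$, where $Y_g$ has at most $2r$ columns, each supported in $g$ and accessible with mass $1$.*
3. *The blocks $C_{gh}$ of $C_s$ have norm at most $2$. They vanish unless $g$ and $h$ lie in the same cell of $\mathcal P_s$ and are at most $B=O(n\delta^{-2}\log(n/\delta))$ cells apart.*

*Given the generator oracle, the cell containing an index can be found, and $Y_s$ and $C_s$ can be queried, at cost $\mathrm{poly}(r,n,1/\delta)$.*

*Proof.* Start with $A^{(r)}=A$ and the trivial partition $\mathcal P_r$. Inductively, $A^{(s)}$ is block diagonal with respect to $\mathcal P_s$, its blocks are diagonal plus semiseparable of rank $s$, and $\|A^{(s)}\|\le1+4(r-s)\delta\le2$.

Fix a cell $\Sigma\in\mathcal P_s$, with generators $u_i,v_i\in\mathbb C^s$, and put
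$$U_k=\sum_{i\in\Sigma,\,i\le k}u_iu_i^*,\qquad V_k=\sum_{j\in\Sigma,\,j>k}v_jv_j^*.$$
The quantity $\|V_k^{1/2}U_k^{1/2}\|$ is the norm of an off-diagonal submatrix of $A^{(s)}$. Hence
$$\|V_k^{1/2}U_k^{1/2}\|\le2.\tag{4}$$
Call a cluster $(a,a']\subseteq\Sigma$ *flat* if some $z\ne0$ satisfies $z^*U_{a'}z\le(1+\delta^2)z^*U_az$. The cells of $\mathcal P_{s-1}$ inside $\Sigma$ are the maximal clusters that are flat or singletons.

*Inside a cell.* Let $(a,a']$ be a flat cell with witness $z$. If $z^*U_az>0$, put $\varphi=U_az/(z^*U_az)$. Otherwise put $\varphi=z/\|z\|^2$. In both cases $\varphi^*z=1$, so $I-z\varphi^*$ has rank $s-1$. For $i<j$ in the cell, write
$$u_i^*v_j=u_i^*(I-z\varphi^*)v_j+(u_i^*z)(\varphi^*v_j).$$
The second term has squared Frobenius norm at most
$$\delta^2\,(z^*U_az)\,(\varphi^*V_a\varphi)\le4\delta^2,$$
where we used (4). Discard this term and its adjoint, which changes the block by at most $4\delta$ in norm. The remaining block has generators of length $s-1$, which are fixed linear images of the old ones. Singleton cells receive zero generators.

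These blocks define $A^{(s-1)}$. Passing to diagonal blocks does not increase the norm, so $\|A^{(s-1)}\|\le\|A^{(s)}\|+4\delta$. At the end, $A^{(0)}=\mathrm{diag}(A)$.

*Between cells.* Every interval is a disjoint union of at most $2n$ clusters, and every flat cluster lies in one cell. Therefore any $2n+1$ consecutive cells contain a cluster that is not flat. Across such a cluster, $U_k$ grows by a factor of at least $1+\delta^2$ in the positive semidefinite order. If two cells $g<h$ of $\Sigma$ are separated by at least $t(2n+1)$ cells, (4) gives
$$\|A^{(s)}[g,h]\|\le2(1+\delta^2)^{-t/2}.$$
Summing over block diagonals, we see that deleting all blocks more than $B$ cells apart changes the norm by at most $\delta$.

To write the remaining off-diagonal blocks in the required form, factor the matrices with rows $u_i^*$ and $v_i^*$, $i\in g$, as $Q_gF_g$ and $Q'_gF'_g$, where $Q_g$ and $Q'_g$ have orthonormal columns. For $g<h$,
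$$A^{(s)}[g,h]=Q_g\,(F_g{F'_h}^*)\,{Q'_h}^*,$$
and the middle factor has norm at most $2$. Take $Y_g=[Q_g,Q'_g]$. Place the middle factor in the upper right corner of $C_{gh}$, and set $C_{hg}=C_{gh}^*$ and $C_{gg}=0$. Then
$$\|A^{(s)}-A^{(s-1)}-Y_sC_sY_s^*\|\le5\delta.$$
Thus $\|H_s-A^{(s)}\|\le5s\delta$, which proves property 1.

*Access.* The matrices $U_k$ are sums of $O(n)$ cluster Gram matrices, transformed by the accumulated changes of generators. Pivoted Cholesky factorizations of $s\times s$ matrices decide flatness and provide $z$, $F_g$ and $F'_g$. Cells are found by descending the tree. The columns of $Y_g$ have the form $(u_i^*\xi)_{i\in g}$ or $(v_i^*\xi)_{i\in g}$, so they have exact envelopes. ∎

**Theorem 14.** *Let $A$ be a Hermitian diagonal plus semiseparable matrix of rank $r\ge1$ with $\|A\|\le1$, given by its generator oracle. Then $p(A)b$ can be simulated at cost $(r\beta nd/\varepsilon)^{O(r^2)}$. In particular, the cost is polynomial for one-pair matrices.*

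*Proof.* Put $\Lambda=r\beta nd/\varepsilon$. We write $\lesssim$ for an inequality that holds up to a factor $\Lambda^{O(1)}$ with an absolute exponent.

*Reduction to resolvents.* On the Bernstein ellipse with parameter $1+1/d$ we have $|p|\le3$. Its distance from $[-1,1]$ is $1/(2d(d+1))\ge2\eta$, where $\eta=1/(8d^2)$. A Riemann sum for Cauchy's formula, with $\mathrm{poly}(d/\varepsilon)$ nodes $\zeta_k$ on the ellipse, gives
$$\Big\|p(A)-\sum_k\omega_k(A-\zeta_kI)^{-1}\Big\|\le\varepsilon/2,\qquad\sum_k|\omega_k|=O(1).$$
Apply Lemma 13 with $\delta=c_0\varepsilon\eta^2/r$, where $c_0$ is a small absolute constant. Fix a node $\zeta$ and put $R_s=(H_s-\zeta I)^{-1}$. Then
$$\|R_s\|\le1/\eta,\qquad\|R_r-(A-\zeta I)^{-1}\|\le5c_0\varepsilon.$$

We construct, for each $s$, a hierarchical approximation of $R_s$ whose terms are attached only to clusters inside cells of $\mathcal P_s$. The diagonal matrix $R_0$ is available exactly.

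*One stage.* Write $R=R_{s-1}$, $Y=Y_s$ and $C=C_s$. The matrix $G=Y^*RY$ is block diagonal. With $M=I+CG$, the resolvent identity gives
$$R_s=R-(RY)\,M^{-1}C\,(R^*Y)^*,\qquad M^{-1}=I-CY^*R_sY.\tag{5}$$
The second formula shows that $\|M^{-1}\|\lesssim1$. Clearly also $\|M\|\lesssim1$.

Suppose that $X$ is the approximation of $R$, with $\|X-R\|\le\epsilon\le\Lambda^{-c}$ for a sufficiently large absolute constant $c$. Apply Lemma 8, with accuracy $\epsilon$, to $X$ and $X^*$ and to each column of $Y$. The results stay in their cells. They form block diagonal matrices $\tilde Y$ and $\tilde W$ with
$$\|\tilde Y-RY\|\lesssim\epsilon,\qquad\|\tilde W-R^*Y\|\lesssim\epsilon,$$
whose columns have mass $\lesssim1$. Applying Lemma 6 to the diagonal blocks of $Y^*\tilde Y$ gives a block diagonal $\tilde G$ with $\|\tilde G-G\|\lesssim\epsilon$.

The matrix $\tilde M=I+C\tilde G$ has block bandwidth $B$. By the choice of $c$, it satisfies $\|\tilde M^{-1}\|\lesssim1$ and $\|\tilde M^{-1}-M^{-1}\|\lesssim\epsilon$. As in [7], we approximate its inverse by a polynomial. For a known bound $h\ge\|\tilde M\|^2$ with $h\lesssim1$,
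$$\tilde M^{-1}=h^{-1}\sum_{t\ge0}\big(I-h^{-1}\tilde M^*\tilde M\big)^t\tilde M^*.$$
Truncate after $\Lambda^{O(1)}\log(1/\epsilon)$ terms and multiply by $C$. This gives a matrix $Z$ with $\|Z-M^{-1}C\|\lesssim\epsilon$. It is block diagonal with respect to $\mathcal P_s$ and has block bandwidth $B'\lesssim\log(1/\epsilon)$. Each of its blocks is computed by dense arithmetic on $O(B')$ neighboring cells.

By (5), the matrix
$$X'=X-\sum_{g,g'}\tilde Y_gZ_{gg'}\tilde W_{g'}^*$$
satisfies $\|X'-R_s\|\lesssim\epsilon$. Attach each pair $(g,g')$ with nonzero $Z_{gg'}$ to the smallest cluster containing both cells. This cluster lies in a cell of $\mathcal P_s$. A cluster receives either one pair $(g,g)$, or only pairs within $B'$ cells of its midpoint. The rank therefore increases by $O(rB'^2)$, and the new vectors have mass $\lesssim1$.

*The cost.* Each stage multiplies the error by $\Lambda^{O(1)}$. An initial tolerance $\Lambda^{-c'r}$, with $c'$ a large absolute constant, keeps all errors below both $\Lambda^{-c}$ and $c_0\varepsilon$. A query at one stage then costs $\Lambda^{O(r)}$ queries to earlier stages, so the $r$ stages cost $\Lambda^{O(r^2)}$.

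Finally, apply the approximate resolvents to $b$ by Lemma 8, with accuracy $c_0\varepsilon$, and sum with the weights $\omega_k$. The total error is at most $\varepsilon/2+O(c_0\varepsilon)\le\varepsilon$. Lemma 7 reduces the mass to $15$. ∎

### 5.4 The role of the subnormalization

Let $S$ be a one-pair matrix whose generators are bounded by $M_u$ and $M_v$. The encoding of [1] has $\alpha\ge NM_uM_v$, and $NM_uM_v$ is the order of the improved subnormalization suggested there. For such $\alpha$, the entries of $S/\alpha$ are at most $1/N$, so the low-rank simulation of [5] already applies.

With the generator oracle, Proposition 4 reaches $\alpha=O(\|S\|\log N)$. In this range the Frobenius norm of $S/\alpha$ can be polynomial in $N$. Theorem 14, applied to $S/\alpha$, shows that the classical cost stays polynomial for every $\alpha\ge\|S\|$.

## 6 A matching lower bound

Let $\mathsf R(F)$ denote the randomized query complexity of a partial Boolean function $F$, with error $1/3$. We use the following theorem of Gavinsky, Lee, Santha and Sanyal [9, Corollary 1]. There is an absolute constant $c>0$ such that all partial Boolean functions $F,G$ satisfy
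$$\mathsf R(G\circ F)\ge c\,\mathsf R(G)\sqrt{\mathsf R(F)}.\tag{6}$$
Their statement has error $4/9$ for $G$, which changes only $c$.

Let $m=4^q$, and let $H$ be the orthogonal Walsh–Hadamard matrix of size $m$. For $f,g\in\{\pm1\}^m$, define $F(f,g)=g^THf/m$ whenever this value is $\pm1$. The next lemma is essentially due to Girish and Servedio [12]. We include a proof for completeness.

**Lemma 15.** $\mathsf R(F)\ge m^{1/4}/2$.

*Proof.* Index the coordinates by $\mathbb F_2^{2q}$. Choose independently and uniformly an invertible matrix $\Phi$, a vector $z\in\mathbb F_2^q$ and a function $h:\mathbb F_2^q\to\mathbb F_2$. Write $\Phi x=(x',x'')$ and $\Phi^{-T}y=(y',y'')$, so that $x\cdot y=x'\cdot y'+x''\cdot y''$. Set
$$f_x=(-1)^{x'\cdot(x''+z)+h(x'')}.$$
Summing first over $x'$ gives
$$(Hf)_y=(-1)^{(y'+z)\cdot y''+h(y'+z)}.$$
Thus $g=\pm Hf$ is a valid input with $F(f,g)=\pm1$.

Each query reads $h$ at one point. Two distinct fixed queries read the same point with probability at most $2^{-q}$. Until this happens, the answers are fair independent signs, independent of $(\Phi,z)$. For either sign of $g$, the transcript of $Q$ adaptive queries is therefore within total variation distance $\binom Q22^{-q}$ of a transcript with fair independent answers. Distinguishing the two signs requires $Q^22^{-q}\ge1/3$. ∎

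**Theorem 16.** *Let $k\ge1$ and $\kappa=4^{k+3}$. For every $n\ge n_0$, where $n_0=O(\log^2\kappa)$, there are fixed unit vectors $s,t$, each constant on an interval and zero elsewhere, and a family of real symmetric matrices $A$ of size $2^n$, with the following properties.*

1. *$I/\kappa\preceq A\preceq I$ and $t^TA^{-1}s\in\{-4,4\}$.*
2. *$A$ is quasiseparable of order $O(\kappa\log\kappa)$, and has a hierarchical representation of rank $O(\kappa\log\kappa)$ and mass $1$.*
3. *$A$ satisfies (2) with $D=1$ and $\gamma=O(\kappa^2)$.*
4. *A randomized algorithm that determines the sign of $t^TA^{-1}s$ with error $1/3$ needs $\kappa^{\Omega(\log\kappa)}$ queries, even if it may query both the entries and this representation.*

*Proof.* Take $m=4^k$, and let $F_k$ be the $k$-fold composition of $F$. Its input $x$ labels the leaves of a complete $2m$-ary tree of height $k$. By (6) and Lemma 15,
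$$\mathsf R(F_k)\ge(c'm^{1/8})^k=\kappa^{\Omega(\log\kappa)}\tag{7}$$
for an absolute constant $c'>0$.

*The matrix.* Give each vertex $v$ of height $j$ an interval $I_v$ of length $M_j=2(2m+2)^j$. For a leaf, it consists of one entry index followed by one exit index. For an internal vertex, it consists of an entry block, the intervals of the children $a_1,\dots,a_m,b_1,\dots,b_m$, and an exit block, all of length $M_{j-1}$. Let $s_v$ and $t_v$ be the normalized indicator vectors of the entry and exit blocks. These *ports* are orthonormal. Let $s,t$ be the ports of the root, and take $n_0=\lceil\log_2M_k\rceil$.

For a leaf put $W_v=x_vt_vs_v^T$. For an internal vertex put
$$W_v=\frac1{\sqrt m}\sum_is_{a_i}s_v^T+\sum_{i,i'}H_{i'i}\,s_{b_{i'}}t_{a_i}^T+\frac1{\sqrt m}\sum_{i'}t_vt_{b_{i'}}^T.$$
Let $W=\sum_vW_v$, padded with zeros to size $2^n$. The leaf terms and the sums displayed above have norm $1$, mutually orthogonal row spaces and mutually orthogonal column spaces. Hence $\|W\|\le1$ and $W^TW=\sum_vW_v^TW_v$. Define
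$$A=\tfrac14(I-W)^T(I-W).$$

*Property 1.* Put $\ell_0=1$ and $\ell_j=2\ell_{j-1}+3$, so that $\ell_j=2^{j+2}-3$. For a valid input and a vertex $v$ of height $j$, the vector $W^{\ell_j}s_v$ equals $t_v$ times the value of $v$. Indeed, by induction, the successive steps spread $s_v$ uniformly over the $a_i$, multiply by their values $f_i$, apply $H$, multiply by the values $g_{i'}$ of the $b_{i'}$, and collect the amplitude $g^THf/m$ at $t_v$.

This description assigns to each port a time in $\{0,\dots,\ell_k\}$, which $W$ increases by one. Therefore $W^{\ell_k+1}=0$ and $\|A^{-1}\|\le4(\ell_k+1)^2\le\kappa$. Clearly $\|A\|\le1$. Since $W^Ts=0$,
$$t^TA^{-1}s=4\,t^T(I-W)^{-1}s=4F_k(x).$$

*Property 3.* We have $4A=I+\sum_vG_v$, where $G_v=W_v^TW_v-W_v-W_v^T$. The matrix $G_v$ has norm at most $3$ and acts on the span of at most $4m+2$ ports inside $I_v$. If $v$ has height $j$, these ports are supported on disjoint blocks of length at least $M_j/(2m+2)^2$. So the entries of $G_v$ are at most $3(2m+2)^2/M_j$ in modulus.

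Only vertices with $i,i'\in I_v$ contribute to $A_{ii'}$. There is at most one at each height, and it has $M_j\ge1+|i-i'|$. Summing a geometric series gives (2) with $\gamma=O(m^2)$.

*Property 2.* Any cut between consecutive indices splits at most $k+1$ of the intervals $I_v$. The quasiseparable order is thus at most $(k+1)(4m+2)$.

Since $x_v^2=1$, the input enters $A$ only through the entries $-x_v/4$ in positions $(i,i+1)$ and $(i+1,i)$, where $\{i,i+1\}$ is the interval of a leaf. The remaining matrix is independent of $x$. It is a contraction, being the average of the matrices for $x$ and $-x$, and it obeys the same order bound. Represent it by singular value decompositions of its off-diagonal blocks. Attach each pair of input-dependent entries to the smallest cluster containing $\{i,i+1\}$, with envelopes independent of $x$. Each cluster receives at most one pair.

*Property 4.* A query to an entry or to the representation can be answered with at most one query to $x$. Now apply (7). ∎

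Suppose that $n\le\kappa^{O(1)}$. Proposition 4, QSVT and amplitude estimation determine the sign with $\kappa^{O(1)}$ quantum queries. Theorems 10 and 12 determine it classically at cost $\kappa^{O(\log\kappa)}$. Hence the exponent $O(\log d)$ cannot be replaced by $o(\log d)$ in either theorem. For $n=\kappa$, the quantum cost is polylogarithmic in $N$, while the classical query complexity is $(\log N)^{\Theta(\log\log N)}$.

## 7 Conclusions

We have compared QSVT with classical algorithms that read the same structured data. For diagonal plus semiseparable matrices of fixed rank, the classical cost is polynomial in $d$, $\log N$ and $1/\varepsilon$. For HODLR matrices, orthonormal HSS matrices and power-law kernel matrices on regular grids, it is quasi-polynomial. For the hierarchical and kernel classes as a whole, the exponent $\log d$ is necessary.

These conclusions depend on the input model. The vector $b$ must be classically accessible, and the low-rank factors must come with envelopes of moderate mass. The bounds grow at least polynomially in $1/\varepsilon$, so they leave room for an advantage in sampling at very high accuracy. They also do not apply to circuits that interleave the block encoding with unrelated transformations, such as the Fourier transform needed for displacement structure.

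Two questions remain open here. The first is the correct dependence on $r$ of the exponent in Theorem 14. The second is whether Theorem 12 extends to strongly admissible hierarchical matrices on irregular point sets.
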